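# Genetic column generation: A superpolynomial lower bound for one-dimensional Coulomb systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The genetic column generation algorithm (GenCol) of Friesecke, Schulz and Vögler solves their one-dimensional Coulomb benchmark in a number of steps that appears to grow polynomially with the number $N$ of electrons. We show that this observation does not extend to a worst-case guarantee. We keep the grid, the cost and the mutation rule of the benchmark, perturb the uniform marginal by an arbitrarily small relative amount $\eta$, and prescribe the initial columns. For large $N$ and in exact arithmetic, every run then has error at least $\eta/N$ for $2^{N^{1/5}}$ iterations, although under random sampling the error almost surely drops to at most $\eta2^{-N}$ in the end. The bound holds for all choices of primal solutions, dual solutions and accepted children, even if no column is ever discarded. We also prove that it is PSPACE-hard to predict, from the marginal and the initial columns, whether this drop takes place.

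## 1 Introduction

Multi-marginal optimal transport (MMOT) with Coulomb cost describes strongly correlated electrons. For $N$ electrons on $\ell$ sites it is a linear program with $\binom{N+\ell-1}{N}$ columns, of which an optimizer needs at most $\ell$ [FV18]. The GenCol algorithm [FSV22] searches for these columns by moving one electron at a time in the configurations currently in use. On a one-dimensional grid with $\ell=4N$ and uniform marginal, it found the optimizer in all reported runs up to $N=30$, with apparently polynomial effort. The authors point out that they have no proof of this scaling.

GenCol was extended to general MMOT in [FP22]. For two marginals, that version was proved to converge [FP25]. On the negative side, the pricing problem is NP-complete for general pair potentials [FSV22], and MMOT itself is NP-hard for several classes of costs [AB21]. These results do not restrict the one-dimensional Coulomb problem, whose solution is explicit [Se99, CDD15].

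Exponential lower bounds are known for local search on quadratic binary problems [SY91, Pa07, KV26] and for the simplex method [KM72]. Predicting the simplex method or Wolfe's method is also hard [DS13, APR14, FS14, DM26]. These constructions design the objective or the constraint matrix. In the benchmark of [FSV22], both are fixed by $N$.

Here we show that the marginal and the initial columns alone can force $2^{N^{1/5}}$ iterations, with a marginal arbitrarily close to the uniform one. They can even make GenCol carry out any polynomial-space computation. The construction has three ingredients.

- Configurations near a crystal form an Ising chain. The dual state can pin its domain walls, so that only selected electrons are able to move.
- Columns of larger weight determine the dual prices seen by columns of smaller weight. We use this to drive a Gray code counter which never needs an old column again. Storing columns is therefore of no help.
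- Every step of the counter requires an intermediate parent, which can only have the smallest weight of all. Its price depends on the entire state, and this allows us to dictate the order of the steps.

Gray codes already underlie the example of [KM72]. The use of two alternating copies of a circuit in section 6 is taken from [FS14].

Section 2 states the results. Sections 3 and 4 introduce the spin chain and the counter, and section 5 shows that GenCol simulates the counter. Section 6 proves PSPACE-hardness.

## 2 MMOT, the GenCol algorithm, main results

**The master problem.** Throughout, the sites are $1,\dots,\ell$ with $\ell=4N$, and
$$w(r)=(\varepsilon^2+r^2)^{-1/2}$$
with fixed $\varepsilon\in[0,\frac12]$. The benchmark has $\varepsilon=0.1$. For $\varepsilon=0$ we exclude multiply occupied sites.

A *column* is a measure $\lambda=\frac1N\sum_{i=1}^N\delta_{x_i}$, viewed as a vector in $\mathbb R^\ell$. Its cost is $c_\lambda=\sum_{i<j}w(|x_i-x_j|)$. Given a marginal $\lambda^*$, the master problem is
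$$\text{Minimize }\sum_\lambda c_\lambda\alpha_\lambda\quad\text{subject to }\sum_\lambda\alpha_\lambda\lambda=\lambda^*,\quad\alpha\ge0.$$
A feasible $\alpha$ is a *plan*, and its *error* is its cost minus the optimal cost. A column is *active* if $\alpha_\lambda>0$.

The restricted master problem (RMP) admits only the columns in a set $I$. For a dual state $y\in\mathbb R^\ell$ we write
$$R(\lambda)=c_\lambda-\lambda^Ty$$
for the reduced cost, which is the negative of the gain in [FSV22].

**The algorithm.** A *child* of a column is obtained by moving one electron to an adjacent site. A *run* starts from a set $I_0$ supporting a plan and repeats the following for $k=0,1,\dots$

1. Choose any optimal primal and dual solutions $\alpha^k,y^k$ of the RMP on $I_k$.
2. Choose a child of an active column such that the child has $R<0$. Stop if there is none.
3. Form $I_{k+1}$ by deleting any set of inactive columns from $I_k$ and adding the child.

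A run is *random* if, in step 2, the parent, electron and direction are drawn uniformly until an acceptable child appears. GenCol, in exact arithmetic and without caps on samples or iterations, produces a random run.

**Theorem 2.1** (Lower bound). *Fix $\varepsilon\in[0,\frac12]$. For all sufficiently large $N$ and all $\eta\in(0,1)$, there are a marginal with*
$$|\ell\lambda^*_x-1|\le\eta\quad\text{for all sites }x\tag{2.1}$$
*and a feasible set $I_0$ of at most $\ell$ columns with the following properties.*

*(a) Every run lasts at least $2^{N^{1/5}}$ iterations, and $\alpha^k$ has error at least $\eta/N$ for all $k\le2^{N^{1/5}}$.*

*(b) Every random run almost surely reaches error at most $\eta2^{-N}$.*

**Theorem 2.2** (Hardness of prediction). *Fix rational $\varepsilon\in[0,\frac12]$ and $\eta\in(0,1)$. Given a rational marginal satisfying (2.1) and a feasible set $I_0$ of at most $\ell$ columns, it is PSPACE-hard to distinguish between the following cases:*

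- *every random run almost surely reaches error at most $\eta2^{-N}$;*
- *every run has error at least $\eta/N$ at all times.*

## 3 Spin formulation

We consider columns with $x_i=4i-3+s_i$, where $s_i\in\{0,1,2,3\}$. Thus electron $i$ lies in the *cell* $\{4i-3,\dots,4i\}$. The four columns $K_p$ with $s\equiv p$ are the *crystals*. Columns with $s\in\{0,1\}^N$ are *spin columns*. Put
$$J_r=\tfrac12\bigl(w(4r-1)-2w(4r)+w(4r+1)\bigr),\qquad E(s)=\sum_{i<j}J_{j-i}|s_i-s_j|.$$
On $[1,\infty)$ the function $w''$ is positive, strictly decreasing and of order $r^{-3}$. Hence $J_1>J_2>\dots>0$ and $J_r\asymp r^{-3}$.

**Lemma 3.1** (Dual states as external fields). *Let $N\ge2$, and let $h\in\mathbb R^N$ satisfy $\sum_ih_i=0$. There is a dual state with $R=0$ on the crystals and $R(s)=E(s)-h\cdot s$ on spin columns. If a parent is a crystal or a spin column, and parent and child are not both spin columns, then $R(\mathrm{child})\ge R(\mathrm{parent})+J_1$.*

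*Proof.* Let $a_r=w(4r+1)-w(4r)<0$ and $b_r=w(4r-1)-w(4r)>0$. Moving electron $i$ of a crystal to the right or left changes the cost by, respectively,
$$u_i^+=\sum_{r<i}a_r+\sum_{r\le N-i}b_r,\qquad u_i^-=\sum_{r<i}b_r+\sum_{r\le N-i}a_r.$$

First take $h=0$. Let $y/N$ increase by $\frac12(u_i^+-u_i^-)$ across each link inside cell $i$, and by $\frac12(u_i^+-u_{i+1}^-)$ from cell $i$ to cell $i+1$. Normalize so that $R(K_0)=0$. For $s\in\{p,p+1\}^N$ and $r=j-i>0$,
$$w(x_j-x_i)=w(4r)+\tfrac12(a_r-b_r)(s_j-s_i)+J_r|s_j-s_i|.$$
Our choice of $y$ cancels the sum of the linear terms. This proves the formulas for $R$.

A move out of a crystal within cell $i$ raises $R$ by $\frac12(u_i^++u_i^-)=\sum_{j\ne i}J_{|i-j|}\ge J_1$. A move between cells $i$ and $i+1$ raises it by $\frac12(u_i^++u_{i+1}^-)$, which is larger by $\frac12(b_i-a_{N-i})$. By convexity of $w$, the move $s_i:1\to2$ costs at least as much in a spin column as in $K_1$. Likewise, the move $s_i:0\to-1$ costs at least as much as in $K_0$.

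For general $h$, add $h_i$ to the increment of $y/N$ across the first link of cell $i$. None of the moves in the last assertion crosses such a link, and $\sum_ih_i=0$ keeps $R=0$ on the crystals. ∎

We measure errors with the help of a discrete form of the known one-dimensional solution [CDD15]. The convexity argument is in the spirit of Hubbard [Hu78].

**Lemma 3.2** (Error formula). *Suppose a plan gives weight $\frac14$ to each of $K_2,K_3$ and the remaining weight to spin columns. With $\bar s=\sum_s\alpha_ss$, its error is*
$$\sum_{i<j}J_{j-i}\Bigl(\sum_s\alpha_s|s_i-s_j|-|\bar s_i-\bar s_j|\Bigr).\tag{3.1}$$

*Proof.* Replace the spin part of the plan by the columns $(\mathbf 1[\bar s_i>u])_i$, with $u$ distributed by Lebesgue measure on $(0,\frac12)$. This preserves the marginal. By Lemma 3.1 with $h=0$, it lowers the cost by (3.1). It remains to show that the new plan is optimal.

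We may replace $w(0)$ by $2$, since this raises no cost and does not affect the new plan. Then $w$ is convex on the nonnegative integers, and $w(r)=\sum_{k\ge1}\beta_k(k-r)_+$, where $\beta_k\ge0$ are its second differences. Consequently
$$c_\lambda=\sum_T\beta_{|T|}\binom{n_T}{2},$$
where $T$ runs over the finite intervals of $\mathbb Z$ and $n_T$ is the number of electrons in $T$.

The marginal fixes the mean of $n_T$. A plan is therefore optimal if each $n_T$ takes at most two consecutive values. The columns of the new plan are totally ordered, and each electron stays in its cell. Along this order, at most one electron enters $T$ and at most one leaves it. So the condition holds. ∎

## 4 Schedules; a Gray code clock

We now describe the process that GenCol will be made to follow.

**Clocks and units.** Fix $n\ge3$. A *clock* has an integer time $t\in[2^n,2^n+2^{n-1})$, with binary digits $t_j$ and Gray digits $g_j=g_j(t)=t_j\oplus t_{j+1}$. In particular $g_{n-1}=g_n=1$.

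A *unit* $v$ is attached to a clock and has a level $i\in\{-1,\dots,n-2\}$. It holds a binary word indexed by $j=i+2,\dots,n$, and the pairs $(v,j)$ are its *registers*. Its *target* is $(g_j)_{j\ge i+2}$, the Gray codeword of index $q=\lfloor t/2^{i+2}\rfloor$. Codewords of different indices are distinct. Those of indices $q-1$ and $q$ differ exactly in position
$$j(v)=\min\{j\ge i+2:t_j=1\}.$$
Flipping $g_j$ complements the binary digits at positions $\le j$. Hence
$$\text{flipping position }j\text{ of the target gives an earlier codeword}\iff t_j=1.\tag{4.1}$$
A unit is either *fresh*, with flag $z_v=0$, and holds codeword $q$, or *stale*, with flag $z_v=1$, and holds codeword $q-1$.

Every clock comes with two *clock units* $U_i,U_i'$ at each level $i\ge0$. Their flags are
$$z_v=\mathbf 1[\,t\bmod2^{i+2}<d_v\,],\qquad d_{U_i}=2^i,\quad d_{U_i'}=3\cdot2^i.$$
Checking the four values of $(t_{i+1},t_i)$ gives
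$$g_i=z_{U_i'}-z_{U_i},\qquad t_i+t_{i+1}=2-z_{U_i}-z_{U_i'}.\tag{4.2}$$
Thus all $g_j$ and $t_j$ are affine functions of the flags, with linear coefficients in $\{0,\pm1\}$.

Consider a tick $t\to t+1$, and let $2^i$ be the largest power of two dividing $t+1$. The tick refreshes one of $U_i,U_i'$ and changes the targets at levels $\le i-2$. The clock units at those levels pass from fresh to stale, so they keep their words.

**Schedules.** Consider one or two clocks, with $m$ units in total, clock units included. A *state* consists of the times and the flags. A *schedule* is a finite sequence of states in which each step refreshes one stale unit. If this is a clock unit, the step is a tick of its clock, and every unit whose target changes must pass from fresh to stale. All other flags are unchanged. In the initial state, one fresh unit is designated as the unit refreshed last.

A schedule is *controlled* if there are affine functions $\Phi_{v,j}(z)$, one for each register, and $\Phi_*(z)$, such that in every state:

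- **(C1)** All these functions have nonnegative integer values.
- **(C2)** If $\Phi_{v,j}=0$, then $j=j(v)$. If moreover $v$ is stale, then $v$ is refreshed next.
- **(C3)** If $v$ was refreshed last or is refreshed next, then $\Phi_{v,j(v)}=0$.
- **(C4)** $\Phi_*>0$ unless the state is the final one.

We require the linear coefficients to be bounded by an absolute constant and the constant terms to be $O(m)$. The schedule is *accepting* if $\Phi_*=0$ in the final state.

**Lemma 4.1** (The counter). *A single clock running from time $2^n+1$ to time $2^n+2^{n-1}-1$ is a controlled accepting schedule.*

*Proof.* For a clock unit $v$ of level $i$, put $r=2^j+d_v$ and
$$\Phi_{v,j}=1-t_j+\sum_{0\le k<j,\ k\ne i}|g_k-g_k(r)|,\qquad\Phi_*=\sum_{k=0}^{n-3}z_{U_k'}.\tag{4.3}$$
Here and below, $|x-a|$ for a constant bit $a$ means the affine function $x$ or $1-x$.

The residue of $t$ modulo $2^{j+1}$ is determined by $t_j,g_0,\dots,g_{j-1}$. For $r-1$ and $r$ these data differ only in $g_i$. Hence $\Phi_{v,j}=0$ exactly when $t\equiv r-1$ or $t\equiv r$. In both cases $j=j(v)$. In the first, $v$ is stale and is refreshed next. In the second, it has just been refreshed. Every refresh of $v$ is of this form, which gives (C1)–(C3).

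Finally, $\Phi_*=0$ means $t_0=\dots=t_{n-2}=1$, which characterizes the last time. ∎

The next section proves the following result.

**Theorem 4.2** (Simulation). *There is a constant $\Lambda$, depending only on $\varepsilon$, with the following property. Take a controlled schedule with $T$ steps and $m\ge\Lambda$ units. Let $N\ge\Lambda m^2n^2\log m$ and $\eta\in(0,1)$. Then there are a marginal satisfying (2.1) and a feasible set $I_0$ of at most $\ell$ columns such that:*

*(a) every run lasts at least $T$ iterations and has error at least $\eta/N$ for $k\le T$;*

*(b) if the schedule is accepting, every random run almost surely reaches error at most $\eta2^{-N}$;*

*(c) otherwise, every run has error at least $\eta/N$ at all times.*

*For fixed rational $\varepsilon,\eta$, a rational instance can be computed from the initial state and the functions $\Phi$ (given with integer coefficients) in time polynomial in $N$.*

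*Proof of Theorem 2.1.* Apply Theorem 4.2 to Lemma 4.1 with $n=\lceil N^{1/5}\rceil+3$. Then $m=2(n-1)$ and $m^2n^2\log m=o(N)$, while $T=2^{n-1}-2\ge2^{N^{1/5}}$. ∎

## 5 Simulation of schedules by GenCol

We choose constants $B,L,\xi_0,\Lambda_0,\Lambda_1$ in this order, and set
$$\xi=\frac1{\Lambda_0m},\qquad D=\Lambda_1m.$$
Here $\xi$ will be the unit of price and $D$ a spacing along the spin chain. Constants in $O(\cdot)$ may depend on $L$, but not on $\Lambda_0$ or $\Lambda_1$. We take $m$ large in terms of all these constants. Note that $n\le m$.

### 5.1 Tags, switches, prices

We identify a spin column with the set of spins equal to $1$. A *block* is an interval of $L$ spins. We use two kinds of *devices*.

A *tag* is a block, which is either off or on.

A *switch* consists, in relative coordinates, of a block $[-L,-1]$, two *loose* spins $0,1$, and two *side blocks*
$$G^-=[-3L,-2L-1],\qquad G^+=[2L+2,3L+1].$$
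Put $C_p=[-L,p-1]$ for $p=0,1,2$. The allowed states of a switch are the four unions of side blocks, the *mobile* states $M_p=C_p\cup G^+$, and the *pinned* states
$$P_0=C_0,\qquad P_1=G^-\cup C_1,\qquad P_2=G^-\cup C_2\cup G^+.$$

Each device sits at the centre of its own interval of $D$ spins, with one exception. A distinguished *exit switch* shares its interval with a tag $F$, placed to its right at a distance of order $\xi^{-1/3}$. We choose this distance so that
$$f=2\sum_{j\in F}J_j,\qquad f'=2\sum_{j\in F}J_{j-1}\qquad\text{satisfy}\qquad\xi\le f\le f'=O(\xi).$$
A spin column is *admissible* if every device is in an allowed state and all spins belonging to no device are $0$.

The *resources* are the tags, the side blocks, and the three *positions* $M_0,M_1,M_2$ of each switch. Their indicator vectors $\mathbf 1_r$ are linearly independent. Every admissible column can be written as $s=\sum_ru_r\mathbf 1_r$ with *usages* $u_r\in\{0,\pm1\}$. In particular, $P_p$ uses position $p$ once and otherwise only side blocks.

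Define $e(s)=E(s)-\sum_ru_rE(\mathbf 1_r)$. Since $|s_i-s_j|=s_i+s_j-2s_is_j$, this quantity is translation invariant and consists of two parts.

- Each device contributes a term bounded by a constant $B_0$ independent of $L$, because $\sum_rrJ_r<\infty$. The term is zero for tags, single side blocks and mobile states. For $G^-\cup G^+$ it is a constant $-\kappa<0$.
- Spins in different devices contribute $-2J_{|i-j|}s_is_j$. For $k$ nonempty devices these terms total $O(kD^{-3})$, apart from the interaction of $F$ with the exit switch.

Call a child *regular* if it arises by replacing a mobile state $M_p$ by $M_{p\pm1}$.

**Lemma 5.1** (Pinning). *For every $B$ there are $L$ and $\xi_0>0$ such that the following holds for large $m$. Assign prices $\pi_r$ to the resources, with $\pi_r=0$ for side blocks, $|\pi_r|\le B$ for tags, and $|\pi_r|\le\xi_0$ for positions. Then there is a dual state with $R=0$ on the crystals and*
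$$R(s)=e(s)+\sum_ru_r\pi_r\tag{5.1}$$
*on admissible columns. Every non-regular child of a crystal or an admissible column satisfies $R(\mathrm{child})\ge R(\mathrm{parent})+\xi_0$.*

*Proof.* We apply Lemma 3.1 with $h=h^0+h^1$. Let $h^0=J_1$ on the two end spins of every block. Let $h^0=-J_1$ on those spins outside the devices which are adjacent to a block or a loose spin. Elsewhere let $h^0=0$.

Choose $h^1$ constant on each block and constant on the set of spins outside the devices, so that
$$h\cdot\mathbf 1_r=E(\mathbf 1_r)-\pi_r\ \text{ for all }r,\qquad\sum_ih_i=0.$$
This gives (5.1). By Lemma 3.1, only spin flips remain to be checked.

In an admissible column or in $K_1$, every maximal interval of equal spins has length at least $L$. Call the boundary between two such intervals a *wall*. With $o(1)$ referring to $L\to\infty$, flipping a spin changes $E$ by

- $o(1)$ if the spin is adjacent to a wall;
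- at least $J_1-o(1)$ if it is spin $1$ or $N$;
- at least $2J_1-o(1)$ otherwise.

Indeed, suppose the spin's interval extends $k$ places to one side of it and $k'\ge k$ places to the other. The change is then at least $2\sum_{r\le k}J_r-2\sum_{r>k'}J_r$. At a wall, the contributions of the two sides cancel up to distance $L-1$.

On a loose spin $p$ we have $h^1_p=E(M_{p+1})-E(M_p)+\pi_{M_p}-\pi_{M_{p+1}}$, so $|h^1_p|\le o(1)+2\xi_0$. On blocks $|h^1|$ is at most a constant times $(B+1)/L$, and outside the devices it is at most a constant times $(B+1)/D$. These constants do not depend on $L$. We can therefore arrange that $|h^1|$ and the $o(1)$ terms are at most $J_1/4$.

A flip away from the walls now raises $R$ by at least $J_1/2$. The same holds for a spin at a wall which is not loose, since $h^0$ favours its present value by $J_1$.

There remain loose spins at a wall. In a mobile state, the flip gives a regular child and changes $R$ by at most $2\xi_0+O(\xi+D^{-3})$ in absolute value. Put $\Gamma_p=\sum_{j\in G^-}J_{p-j}$, so that $\Gamma_0>\Gamma_1>0$. By symmetry, the corresponding sums for $G^+$ are $\Gamma_1$ and $\Gamma_0$. Compared with the mobile state, the flip costs an additional $2\Gamma_1$ in $P_0$ and $P_2$. Either flip in $P_1$ costs an additional $2(\Gamma_0-\Gamma_1)$. Taking $\xi_0$ small completes the proof. ∎

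### 5.2 Wiring

Active columns have reduced cost zero. By (5.1), each of them imposes a linear equation on the prices. We use such equations to make the price of a position follow a prescribed affine function.

**Lemma 5.2** (Wiring). *Let $\varphi$ be an affine function of the prices of at most $m$ input tags, with linear coefficients $O(1)$ and constant term in $[-1,1]$. Fix a position $p$ of a switch and an integer $k_*\ge1$. One can introduce $O(k_*)$ stages, each consisting of three new tags and three admissible columns, and one admissible column containing $P_p$, called the anchor, with the following property.*

*If side blocks have price zero and the input prices satisfy $\sum_u|\pi_u|\le1$, then setting (5.1) to zero on these columns determines the new prices and gives the position the price $\varphi+O(2^{-k_*})$. The new tag prices are bounded by a constant $B$ independent of $L$.*

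*Proof.* We first construct a tag whose price approximates $r_1+\sum_u\beta_u\pi_u$, where $|\beta_u|\le1$ and $|r_1|\le B_0+2$. Write
$$\beta_u=\sum_{k=1}^{k_*}d_{u,k}2^{-k}+O(2^{-k_*}),\qquad d_{u,k}\in\{0,\pm1\}.$$
Stage $k$ has tags $a_k,b_k,c_k$ and columns
$$\{a_k,b_k\}\cup T_k^-,\qquad\{b_k,c_k\},\qquad\{a_k,c_k\}\cup T_k^+.$$
Here $T_k^\pm$ contains the inputs with $d_{u,k}=\pm1$. For $k<k_*$, the set $T_k^+$ also contains $b_{k+1}$. Let $e_1,e_2,e_3$ be the values of $e$ on these columns. The three equations have a unique solution, and
$$2\pi_{b_k}=\pi_{b_{k+1}}+\sum_ud_{u,k}\pi_u+\gamma_k,\qquad\gamma_k=e_3-e_1-e_2,$$
with $\pi_{b_{k_*+1}}=0$.

Reserve $O(1)$ spare switches, shared by all stages. Putting one of them in state $G^-\cup G^+$ in the first column adds $\kappa$ to $\gamma_k$, and doing so in the third adds $-\kappa$. The interactions between devices total $O(mD^{-3})\le\kappa/4$.

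For $k=1,2,\dots$ in turn, we can therefore make $r_{k+1}=2r_k-\gamma_k$ satisfy $|r_{k+1}|\le\kappa$. Then $\sum_k2^{-k}\gamma_k=r_1-2^{-k_*}r_{k_*+1}$, so $b_1$ has the required price. Since $\kappa\le B_0$, all the values $e_1,e_2,e_3$, and hence all new prices, are bounded in terms of $B_0$ alone.

The anchor consists of $P_p$ and the output tags $b_1$ of $O(1)$ such chains of stages. Fix the locations of these tags first, so that $e(\text{anchor})$ is known. Then split $-\varphi-e(\text{anchor})$ into affine functions of the above form, one for each chain. ∎

This lemma fixes $B$, and Lemma 5.1 then fixes $L$ and $\xi_0$. We take $k_*=O(n\log m)$, so that all wiring errors are at most $\xi m^{-2n-3}$.

### 5.3 The columns and the marginal

Give each unit $v$ a tag, and each register $(v,j)$ a switch. For a vector $\sigma$ with entries in $\{0,\frac12,1\}$, let $W_v(\sigma)$ be the column in which the tag of $v$ is on, switch $(v,j)$ is in state $M_{2\sigma_j}$, and all other devices are empty. We call it a *word column* if $\sigma$ is binary, and a *half-word* if exactly one entry is $\frac12$.

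For binary $\sigma$, the function $Q_v(\sigma)=e(W_v(\sigma))$ is a multilinear quadratic polynomial. We lay out the devices of $U_i'$ as a translate of those of $U_i$, so that
$$Q_{U_i}=Q_{U_i'}.\tag{5.2}$$
The sum of the absolute coefficients of $Q_v$, and all values $|e(W_v(\sigma))|$, are at most $\nu\xi$, where $\nu=O(n/(\xi D^3))$. By choosing $\Lambda_1$ large we make $m\nu$ as small as we please.

Let $Y_p$ be the column consisting of the exit switch in state $M_p$, and put $Z_p=Y_p\cup F$. Introduce one more tag, the *token*. Write
$$\hat z_v=-\pi_{\text{tag of }v}/\xi,\qquad\tau=-\pi_{\text{token}}/\xi.$$
For each clock put $\hat g_j=\hat z_{U_j'}-\hat z_{U_j}$ for $j\le n-2$, and $\hat g_{n-1}=\hat g_n=1$. These quantities will be close to the flags and Gray digits.

For a unit of level $i$, set $\zeta_i=m^{-2i-5}$ and $\omega_j=1+j\zeta_i$. We wire the positions of its switches, and position $1$ of the exit switch, to the following prices:
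$$\begin{aligned}
\pi_{v,j,0}&=\xi\omega_j\hat g_j,\\
\pi_{v,j,2}&=\xi\omega_j(1-\hat g_j)-\partial_jQ_v(\hat g),\\
\pi_{v,j,1}&=\xi\bigl(\tfrac12\hat z_v+2\Phi_{v,j}(\hat z)+\tau\bigr),\\
\pi_{\mathrm{exit},1}&=f+\xi\bigl(-\tfrac12+2\Phi_*(\hat z)+\tau\bigr).
\end{aligned}\tag{5.3}$$
The term $\xi\tau$ is produced exactly, by including the token in the anchor of each position $1$. The other terms are produced by Lemma 5.2, whose bound on constant terms holds for large $\Lambda_0$. The first two lines involve only units of level at least $i+2$.

There are $O(mn^2\log m)$ devices. For large $\Lambda$ they fit into the chain, and the list below contains at most $N$ columns.

In a given state of the schedule, the *heads* are:

- for each $v$ with $\Phi_{v,j(v)}=0$, the half-word between its target and the preceding codeword;
- the column $Z_1$, if $\Phi_*=0$.

By (C3), a head always exists. A head is *leading* if its unit is stale or if it is $Z_1$. By (C2)–(C4), there is exactly one leading head, except in a non-accepting final state, where there is none. The *successor* is the word column of the target of that unit, or $Z_2$ if the leading head is $Z_1$.

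Given a state and a head $H$, arrange columns and resources in ordered groups as follows.

1. Group $0$ consists of $Y_0,Y_2,Z_0$. Its resources are $F$ and exit positions $0,2$.
2. Each side block, taken alone as a column, forms a group with its own resource.
3. The units follow in order of decreasing level. For each position $0$ or $2$ of a unit, take its stages in order of decreasing $k$, and then its anchor. After these comes the current word column of the unit. Each stage, anchor and word column is a group, whose resources are respectively its three tags, its position and its tag.
4. Next come the stages for all positions $1$, again in order of decreasing $k$.
5. The last group consists of the anchors of all positions $1$, together with $H$. Its resources are these positions and the token.

The positions of the spare switches are never used. They are omitted here and have price zero. Each column uses only resources of its own or earlier groups. The crystals and all listed columns other than the word columns and $H$ do not depend on the state. We call them *fixed*.

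Put $\mu=\eta/20$ and $\theta=4^{-N}$.

**Lemma 5.3** (Feasible bases). *There is a marginal satisfying (2.1) such that, for every state and head $H$, the fixed columns, the current word columns and $H$ are linearly independent and carry a plan $\alpha^H$ with all weights positive. Their span contains all $W_v(\sigma)$, $Y_p$ and $Z_p$.*

*The weights of $K_1,K_2,K_3$ are $\frac14$. Those of $Y_0,Y_2,Z_0$ are $\mu,2\mu,\mu$, up to $O(N\theta\mu)$. All other non-crystal columns have total weight $O(N\theta\mu)$.*

*Proof.* The usage matrix is block triangular. Its diagonal blocks before the last group do not depend on the state, and their inverses have maximum absolute row sum at most $2$. In the last group,
$$\text{weight of }H=\text{total usage of all positions }1-\text{usage of the token}.\tag{5.4}$$
This determines the weight of $H$ and then those of the anchors. So the usage matrix is invertible.

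A spin column is an injective affine function of $s$, with $K_0$ corresponding to $s=0$. Only $K_1$ has nonzero spins outside the devices, and $K_2,K_3$ occupy other sites. The assertions about independence and span follow.

Define $\lambda^*$ from the initial state and one of its heads, as follows. Give $Y_0,Y_2,Z_0$ the weights $\mu,2\mu,\mu$. Give each column of group $k\ge1$ the weight $\mu\theta^k$, but double it for those anchors in the last group whose position the head does not use. Give $K_1,K_2,K_3$ weight $\frac14$ each, and give $K_0$ the remainder. The non-crystal columns have total weight at most $5\mu=\eta/4$, which implies (2.1).

For any other state and head, the same rule gives the weights in the last group. Now solve for the groups in reverse order. If all columns after group $k$ have weights in $(0,2\mu\theta^{k+1}]$, their usage of any resource differs from its initial value by at most $4N\mu\theta^{k+1}$. The weights in group $k$ therefore change by at most $8N\mu\theta^{k+1}<\frac12\mu\theta^k$. The remaining assertions follow by induction. ∎

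We let $I_0$ be the support of the plan used to define $\lambda^*$.

### 5.4 The dual state

Fix a state and a number $\tau\in[-1,1]$. Setting (5.1) to zero on the listed fixed columns and the current word columns determines all prices, group by group.

**Lemma 5.4** (Reduced costs). *These prices satisfy the hypotheses of Lemma 5.1. With $\delta=1/100$, the resulting dual state has the following properties.*

*(a) For each unit, all codewords earlier than the one it holds have $R>0$. If the unit is stale, its target has $R<0$.*

*(b) Suppose $\sigma$ has one or two entries $\frac12$, and $d$ of its other entries differ from the target. Then, up to an error of at most $\delta$,*
$$\frac{R(W_v(\sigma))}{\xi}=d-z_v+\sum_{j:\,\sigma_j=1/2}\bigl(\tfrac12z_v+2\Phi_{v,j}(z)+\tau\bigr).$$

*(c) Up to an error of at most $\delta$, $R(Z_1)/\xi=-\frac12+2\Phi_*(z)+\tau$. Moreover $R(Y_1)=R(Z_1)+f$ and $R(Z_2)=-f-f'$.*

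*Proof.* We prove by downward induction on the level $i$ that
$$\hat z_v=z_v+O(\nu+m^{-2})\ \text{ for }v\text{ of level }i,\qquad|\hat g_i-g_i|\le2m\zeta_i\ \text{ if }i\ge0.\tag{5.5}$$
The first bound ensures that the inputs to the wiring have total absolute price $O(m\xi)\le1$, as Lemma 5.2 requires.

Let $v$ have level $i$ and target $g$. Let $Q_v^{(2)}$ be the homogeneous quadratic part of $Q_v$, and put $b_v=(Q_v(g)-g\cdot\nabla Q_v(g))/\xi=O(\nu)$. By induction, replacing $\hat g$ by $g$ in the first two lines of (5.3) changes each price by $O(\xi m^{-3}\zeta_i)$. Each wiring error is at most $\xi m^{-2}\zeta_i$. Expanding $Q_v$ about $g$, we obtain for binary $\sigma$
$$\frac{R(W_v(\sigma))}{\xi}=\sum_j\omega_j|\sigma_j-g_j|+\frac{Q_v^{(2)}(\sigma-g)}{\xi}+b_v-\hat z_v+O(\zeta_i/m).\tag{5.6}$$
The quadratic term is at most $\nu$ in absolute value. Since $Q_v$ is multilinear, this term vanishes when $\sigma$ and $g$ differ in at most one position.

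The current word has $R=0$, so
$$\hat z_v=z_v\omega_{j(v)}+b_v+O(\zeta_i/m).\tag{5.7}$$
This gives the first bound in (5.5). The units $U_i$ and $U_i'$ have the same target, and by (5.2) they have exactly the same $b_v$. Subtracting their equations (5.7) and using (4.2) gives $\hat g_i=g_i\omega_{j(v)}+O(\zeta_i/m)$. This proves the second bound.

All positions now have price $O(m\xi)$, which is at most $\xi_0$ for large $\Lambda_0$. The unit tags, the token and $F$ have price $O(\xi)$. Lemma 5.2 bounds the remaining tag prices. Hence Lemma 5.1 applies.

For (a), insert (5.7) into (5.6). If $v$ is fresh, every other word has $R\ge\xi/2$. If $v$ is stale, the target has $R\le-\xi/2$, and every word at Hamming distance at least two from the target has $R\ge\xi/2$. By (4.1), a codeword earlier than the held one and at distance one from the target differs from the target at some $j>j(v)$. Its reduced cost is at least $\xi(\zeta_i-O(\zeta_i/m))>0$.

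For (b) and (c), insert (5.5) into (5.3) and use (5.1). The total error is $O(m\nu+1/m)$, which we can make smaller than $\delta$. In (c) we also use that exit positions $0,2$ have price zero, and that $e(Z_1)-e(Z_0)=-f$ and $e(Z_2)-e(Z_1)=-f'$. ∎

### 5.5 The runs of GenCol

In a given state, the *ancestors* are the fixed columns, each unit's codewords up to the one it holds, and the half-words between consecutive such codewords. In particular, non-leading heads are ancestors. Let $\mathcal C$ consist of the ancestors, the leading head, and all their children.

A set $I$ *represents* the state if

- $I\subseteq\mathcal C$, and $I$ does not contain the successor;
- $I$ contains the fixed columns, the current word columns and at least one head.

**Lemma 5.5** (One iteration). *Suppose $I$ represents a state.*

*(a) In every optimal plan of the RMP, the active columns are the fixed columns, the current word columns and some heads. The plan is a convex combination of the plans $\alpha^H$.*

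*(b) If the leading head exists and is not in $I$, it has $R<0$ for every optimal dual solution.*

*(c) If the leading head is in $I$, it is the only active head, and the successor has $R<0$ for every optimal dual solution.*

*(d) The successor is neither an ancestor nor a child of one.*

*Proof.* The quantity $R/\xi$ of each head equals $\tau$ plus a constant. By Lemma 5.4, this constant is within $\delta$ of $-\frac12$ for the leading head, and within $\delta$ of $0$ for the others. Choose $\tau$ so that the smallest reduced cost among the heads in $I$ is zero.

If the leading head is not in $I$, then $|\tau|\le\delta$, and the leading head, if it exists, has $R<0$. If it is in $I$, then $|\tau-\frac12|\le\delta$, and all other heads have $R>0$. In both cases $\tau\ge-\delta$, and every head has $R>-\xi$.

By Lemma 5.4, the following columns have $R>0$:

- all earlier codewords;
- half-words which are not heads, since they have $d\ge1$ or $\Phi_{v,j}\ge1$;
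- columns $W_v(\sigma)$ with two entries $\frac12$, since by (C2) at least one of the two values $\Phi_{v,j}$ is positive;
- $Y_1$, and also $Z_1$ unless it is a head.

Thus all ancestors have $R>-\xi$. By Lemma 5.1 and $\xi\le\xi_0$, all non-regular children of ancestors and of the leading head have $R>0$.

We have now covered every column of $\mathcal C$ except the fixed columns, the current word columns, the heads and the successor. The successor has $R<0$. It is neither an ancestor nor a regular child of one, by the definition of ancestors. This proves (d).

Our dual state is feasible for the RMP. It is complementary to $\alpha^H$ for any head $H\in I$ with $R(H)=0$, so both are optimal. Every optimal plan is therefore supported on the fixed columns, the current word columns and heads with $R=0$. By (5.4), the total weight of its heads equals the common weight of the head in the plans $\alpha^H$. Linear independence of the remaining columns gives (a).

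Finally, every optimal dual solution has $R=0$ on the support of an optimal $\alpha^H$. It therefore agrees with ours on the span of this support. That span contains the leading head and the successor, which proves (b) and (c). ∎

*Proof of Theorem 4.2.* The set $I_0$ represents the initial state. Suppose $I_k$ represents some state. By Lemma 5.5(a), deleting inactive columns preserves this property, and the added child lies in $\mathcal C$. Unless the child is the successor, $I_{k+1}$ represents the same state.

If the child is the successor, its parent is the leading head, by Lemma 5.5(d). This head is active and so is retained. Suppose the successor is a word column. By (C3), the retained head is a head of the next state. Every column of $I_{k+1}$ is an ancestor of that state or a child of one. By Lemma 5.5(d), the new successor is not among them. Hence $I_{k+1}$ represents the next state.

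Thus, until $Z_2$ is added, the run represents states of the schedule and advances by at most one step per iteration. The leading head is a child of a current word column or of $Z_0$, and these are active. By Lemma 5.5(b),(c), the run cannot stop while a leading head exists. The column $Z_2$ can be added only in an accepting final state.

Now consider the exchange
$$Z_0+Y_2\longrightarrow Z_2+Y_0.\tag{5.8}$$
It preserves the marginal and lowers the cost by $f+f'$ per unit of weight. While the run represents a state, both $Z_0$ and $Y_2$ have weight at least $\mu/2$. The error is then at least $\mu\xi/2\ge\eta/N$. This proves (a) and (c).

In a random run, each acceptable child is chosen with probability at least some $\rho=\rho(N)>0$. Whenever a leading head exists, the successor is therefore added within two iterations with conditional probability at least $\rho^2$. If the schedule is accepting, $Z_2$ is almost surely added.

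At that point, apply (5.8) to the entire weight of $Z_0$. The resulting plan is feasible for the RMP. Apart from total weight $O(N\theta\mu)$, its spin columns lie in the chain
$$K_0\subset Y_0\subset Y_2\subset Z_2\subset K_1.$$
On a chain of sets, $s_i-s_j$ does not take both signs. Each bracket in (3.1) is therefore $O(N\theta\mu)$, and the error is $O(N^2\theta\mu)\le\eta2^{-N}$. The RMP value never increases, since active columns are retained. This proves (b).

To construct the instance we need only polynomially many digits of the numbers $J_r$, since every choice in Lemma 5.2 allows rounding. The initial weights are rational with $O(N^2)$ bits. Hence the construction takes polynomial time. ∎

## 6 PSPACE-hardness of predicting GenCol

We reduce from the following problem, which is PSPACE-complete [FS14, Lemma 7].

> Given a Boolean circuit $\mathcal F:\{0,1\}^k\to\{0,1\}^k$, a string $x$ and an index, is the bit of $\mathcal F^{2^k}(x)$ with that index equal to $0$?

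We may assume that all gates are two-input NAND gates. By inserting double negations, we may also assume that the output gates are distinct, feed no other gate, and read only non-output gates, which we call *inner* gates. Padding makes the circuit as large as needed.

*Proof of Theorem 2.2.* By Theorem 4.2, it suffices to describe a controlled schedule with polynomially many units which is accepting exactly when the answer is yes.

**The schedule.** Take $n=k+2$ and two *banks*. Each consists of a clock and a copy of the circuit, whose inputs are the output gates of the other bank. Each gate has four *data units* $u_{ab}$ of level $-1$, where $a,b\in\{0,1\}$. The *value* of the gate is the flag of $u_{11}$.

To *evaluate* a gate whose four units are stale, refresh the unit $u_{ab}$ for which $(a,b)$ are its input values. The gate then has value $\mathrm{NAND}(a,b)$. To *clean* a data unit, refresh it if it is stale.

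At the start of a round, both clocks have even times. In one bank, $X$, all units of level $-1$ are stale. In the other bank, $X'$, the inner data units are fresh and the output gates hold the current string. The round proceeds as follows.

1. $X$ evaluates its gates in topological order.
2. $X'$ cleans the units of its output gates, and its clock ticks.
3. $X$ cleans the units of its inner gates in topological order.
4. The clock of $X'$ ticks again, making all its units of level $-1$ stale.

The banks then exchange roles. Observe that whenever a unit is cleaned, both inputs of its gate have value $0$.

Immediately before and after each evaluation or cleaning, insert the refresh of a separate new unit of level $-1$ in the same bank. We call these units *pacers*. Each is refreshed once every two rounds. All pacers and data units of $X'$ are fresh before step 4, as the definition of a schedule requires.

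Initially $X'$ holds $x$ and has time $2^n$, while $X$ has just ticked to time $2^n+2^k$. The pacers have the flags belonging to this point of the cycle. In round $2^k$, step 2 brings the clock that started at $2^n+2^k$ to its last time. We end the schedule just before step 4 of that round. The other bank then holds $\mathcal F^{2^k}(x)$.

**The control functions.** Call pacer refreshes and ticks *beats*. Their cyclic order does not depend on the data. The beats of a bank divide its cycle of two rounds into *phases*.

After a tick to an even time, the pacer flags of the bank and $1-t_0$ all equal $1$. They then drop to $0$ in a fixed order. Hence the indicator $S_r$ of each phase is affine in the flags: it is one of these quantities, its complement, or a difference of two of them.

A beat takes its bank from a phase $r$ to phase $r+1$, while the other bank is in a definite phase $r'$ containing no evaluation or cleaning. The pair $(r,r')$ occurs only once in a cycle, because no phase of one bank contains all beats of the other. With $S'$ denoting the indicators of the other bank, associate with the beat the nonnegative affine function
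$$\Psi=(1-S_r-S_{r+1})+(1-S'_{r'}).$$
For each clock also put
$$\chi_j=1-t_j+\sum_{1\le i<j}|g_i-g_i(2^j)|.$$
For a unit $v$ of level $-1$, this vanishes exactly when $j=j(v)$.

*Pacers.* Take $\Phi_{v,j}=\chi_j+4\Psi+\Theta$, where $\Theta$ depends on the phase $r$ which the pacer ends:

- $\Theta=\sum_{a,b}z_{u_{ab}}-3$ if that phase evaluates a gate;
- $\Theta=z_u$ if it cleans $u$;
- $\Theta=0$ otherwise.

If $\Psi\ge1$, then $\Phi_{v,j}\ge1$. If $\Psi=0$, then $\Theta$ is $1$ while the operation of phase $r$ is pending and $0$ afterwards. The pacer is stale in phase $r$ and fresh in phase $r+1$. This gives (C1)–(C3).

*Data units.* For $v=u_{ab}$ in a gate with input values $X_1,X_2$, take
$$\Phi_{v,j}=\chi_j+(1-S_{\mathrm{ev}}-S_{\mathrm{cl}})+|X_1-a|+|X_2-b|-(a+b)S_{\mathrm{cl}}.$$
Here $S_{\mathrm{ev}}$ and $S_{\mathrm{cl}}$ indicate the phases in which the gate is evaluated and $v$ is cleaned. Outside these phases, $\Phi_{v,j}-\chi_j\ge1$. In the evaluation phase this difference is nonnegative, and it vanishes exactly when $(X_1,X_2)=(a,b)$. In the cleaning phase it vanishes, because $X_1=X_2=0$. Again (C1)–(C3) follow.

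*Clock units.* Add $\Psi$ to the function $\Phi_{v,j}$ in (4.3). For level $0$ use the $\Psi$ of the tick to an odd time, and for higher levels that of the tick to an even time. Conditions (C1) and (C3) are immediate, and vanishing of the sum implies $j=j(v)$. If the sum vanishes and $v$ is stale, then $v$ makes the next tick of its clock. The parity of the time shows that the bank is in phase $r$ rather than $r+1$. Hence this tick is the next step, which proves (C2).

*Acceptance.* Let $\Phi_*$ be the sum of three terms. The first is the function $\Phi_*$ in (4.3) for the clock that runs out. The second is $1-S'_{r'}$, where $r'$ is the final phase of the other bank. The third is the value of the specified output gate in that bank. The sum can vanish only in the final state, and it does so exactly when the required bit is $0$.

All linear coefficients are integers bounded by an absolute constant, and all constant terms are $O(m)$. Theorem 4.2 now gives the reduction. ∎

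## 7 Discussion and conclusions

On the grid and cost of its original benchmark, GenCol admits no polynomial iteration bound valid for all marginals and initial columns. This remains so for nearly uniform marginals on which it eventually reaches exponentially small error. Enlarging the stored set, selecting better dual solutions, or always accepting the best child cannot help, since our definition of a run covers all these variants. Without deletion, a run has at most $\binom{5N-1}{N}=2^{O(N)}$ iterations. Its worst-case length is therefore $2^{N^{\Theta(1)}}$.

The construction uses prescribed initial columns and weights far below floating-point precision, so it is consistent with the experiments in [FSV22]. Whether GenCol takes polynomial time for the exactly uniform marginal with random initial columns remains open. Theorem 2.1 shows that a proof would have to use the initialization or some property of the marginal which arbitrarily small perturbations can destroy.

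## References

[AB21] J. M. Altschuler and E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. *Discrete Optim.* 42, 2021.

[APR14] I. Adler, C. Papadimitriou and A. Rubinstein. On simplex pivoting rules and complexity theory. arXiv:1404.3320.

[CDD15] M. Colombo, L. De Pascale and S. Di Marino. Multimarginal optimal transport maps for one-dimensional repulsive costs. *Canad. J. Math.* 67, 2015.

[DM26] Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

[DS13] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935.

[FP22] G. Friesecke and M. Penka. The GenCol algorithm for high-dimensional optimal transport: general formulation and application to barycenters and Wasserstein splines. arXiv:2209.09081.

[FP25] G. Friesecke and M. Penka. Convergence proof for the GenCol algorithm in the case of two-marginal optimal transport. *Math. Comp.* 94, 2025.

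[FS14] J. Fearnley and R. Savani. The complexity of the simplex method. arXiv:1404.0605.

[FSV22] G. Friesecke, A. S. Schulz and D. Vögler. Genetic column generation: Fast computation of high-dimensional multi-marginal optimal transport problems. *SIAM J. Sci. Comput.* 44, 2022. arXiv:2103.12624.

[FV18] G. Friesecke and D. Vögler. Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces. *SIAM J. Math. Anal.* 50, 2018.

[Hu78] J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* 17, 1978.

[KM72] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, Academic Press, 1972.

[KV26] A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156.

[Pa07] D. Papp. On the complexity of local search in unconstrained quadratic binary optimization. arXiv:math/0701184.

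[Se99] M. Seidl. Strong-interaction limit of density-functional theory. *Phys. Rev. A* 60, 1999.

[SY91] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.
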